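\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Exponents for Reward Transfer from Inverse Reinforcement
Learning: A Primal--Dual Testing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a reward recovered from an expert in one environment
can be used for soft control in another, when only two value functions and
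their two Lagrange multipliers are realizable. With $n_1$ source and $n_2$
target transitions, \citet{hao2026} bound the squared error of the target soft
$q$-function by $n_1^{-1/2}+n_2^{-1/2}$, and the regret by its square root.
Under the same assumptions, we bound both by $n_1^{-\alpha}+n_2^{-1}$. Here
$\alpha>1/2$ always, and $\alpha>2/3$ if the source value is penalized. Our
estimator tests the adjoint equations along with the Bellman equations. We also
prove lower bounds that determine the best exponent as an explicit function of
the source discount $\gamma_1$ and coverage $\kappa_1$. The exponents match
whenever the shifted reward is bounded away from zero. For the unpenalized
formulation with $\gamma_1\ge0.91$, they match without that condition. The
parametric rate is impossible once $\gamma_1\kappa_1>4(1-\gamma_1)$ and
$\kappa_1>1$.
\end{abstract}

\section{Introduction}

A clinician's decisions may be recorded in one hospital while a treatment
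policy is needed in another, where patients respond differently. Inverse
reinforcement learning (IRL) addresses this by recovering a reward in the
source environment and optimizing it in the target. When both environments are
known only through logged transitions, each sample contributes error, and one
wants to know how large each sample must be.

\citet{hao2026} cast this problem as a pair of Bellman equations and estimate
their solution through one saddle-point problem. They need no Bellman
completeness. They assume coverage, together with finite classes that contain
the two value functions and the two multipliers. Their main finite-sample
result (Theorem~6.2) and its policy consequence (Theorem~6.4) have the form
\begin{equation}\label{eq:old}
\|\widehat q_2-q_2^\star\|_{\rho_2}^2=O(n_1^{-1/2}+n_2^{-1/2}),
\qquad
\text{regret}=O(n_1^{-1/4}+n_2^{-1/4}).
\end{equation}
The rates are the same whether the weight $\beta$ of their source penalty is
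zero or positive.

A saddle-point estimator uses the dual class only to test Bellman residuals.
But the true multipliers solve equations of their own, and the data can test
those too. We show that doing so improves all four exponents in
\eqref{eq:old}. The two samples then behave differently. The target multiplier
is nonnegative, which makes the target term parametric. The source multiplier
can change sign, and the source exponent is set by the $L^p$ spaces in which the
source Bellman operator is coercive.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We prove that coverage makes a Bellman operator coercive in $L^p$ for
every $p$ above an explicit index, written $p_1^\star$ for the source
(Theorem~\ref{thm:Lp}).
\item Under the assumptions behind the coupled bounds in \eqref{eq:old}, we
obtain squared error and regret $O(n_1^{-\alpha}+n_2^{-1})$, with $\alpha>1/2$
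for $\beta=0$ and $\alpha>2/3$ for $\beta>0$
(Theorems~\ref{thm:upper} and~\ref{thm:regret}).
\item We prove that no estimator has a target exponent above $1$ or a source
exponent above
\begin{equation}\label{eq:astar}
\alpha^\star=
\begin{cases}
\dfrac{2(p_1^\star-1)}{3p_1^\star-4},&\beta>0\ \text{ or }\ p_1^\star\le4,\\[2ex]
\dfrac12+\dfrac1{p_1^\star},&\beta=0\ \text{ and }\ p_1^\star>4
\end{cases}
\end{equation}
(Theorem~\ref{thm:lower}). In the cases listed in Corollary~\ref{cor:exact},
our estimator attains every source exponent below $\alpha^\star$.
\end{itemize}

\section{Problem Setup: Reward Transfer under Primal--Dual Realizability}
\label{sec:setup}

We use the model of \citet{hao2026}.

\paragraph{Environments.}
The source ($k=1$) and target ($k=2$) have the same states $\mathcal S$, finite
action set $\mathcal A$, and reward $r^\star$. Environment $k$ has an unknown
kernel $P_k$. Its discount $\gamma_k\in(0,1)$, full-support reference policy
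$\pi_{k,\rm ref}$, and temperature $\tau_k$ are known, with $\tau_1=1$ and
$\tau:=\tau_2>0$. The value $V_k^\pi(s)$ is the expected discounted sum of
$r^\star-\tau_k\log(\pi/\pi_{k,\rm ref})$ from $s$, and $\pi_k^\star$ maximizes
it.

\paragraph{Data.}
We observe two independent samples. Sample $k$ consists of $n_k$ i.i.d.\
transitions $(s,a,s')\sim\rho_k\times P_k$, with $\rho_k$ unknown and no
rewards. Population and sample means are $\E_k$ and $\widehat\E_k$. The source
actions follow a known policy $\pi_{b1}$, which equals $\pi_1^\star$.

\paragraph{Notation.}
Write $(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$ and $P_k^\pi f=P_k(\pi f)$. The
norms of $L^2(\rho)$ and $L^p(\rho)$ are $\|\cdot\|_\rho$ and
$\|\cdot\|_{p,\rho}$, and $\rho^{\mathcal S}$ is the state marginal. Put
$p'=p/(p-1)$ and $[x]^r=\operatorname{sign}(x)|x|^r$.

\subsection{Transfer target and multipliers}

A known anchor policy $\mu$ and function $g$ normalize the reward by
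$\mu r^\star=g$. Let $C$ be a known reward shift, and set
\begin{gather*}
u_g=\log(\pi_{b1}/\pi_{1,\rm ref})-g,\qquad Gq=q-\mu q,\\
\Omega(q)=\tau\log\pi_{2,\rm ref}(e^{q/\tau}),\qquad
\pi_q=\pi_{2,\rm ref}\,e^{(q-\Omega(q))/\tau}.
\end{gather*}
The transfer target is the unique bounded solution of
\begin{equation}\label{eq:primal}
q_1^\star=u_g+\gamma_1P_1^\mu q_1^\star,\qquad
q_2^\star=Gq_1^\star+g+C+\gamma_2P_2\Omega(q_2^\star).
\end{equation}
Then $r^\star=Gq_1^\star+g$ and $\pi_2^\star=\pi_{q_2^\star}$. Let
$A_1=I-\gamma_1P_1^\mu$ and $A_2=I-\gamma_2P_2^{\pi_2^\star}$. Fix $\beta\ge0$.
The multipliers of \eqref{eq:primal} for the objective
$\frac\beta2\|q_1\|_{\rho_1}^2+\frac12\|q_2\|_{\rho_2}^2$ satisfy, for all
bounded $f$,
\begin{equation}\label{eq:dual}
\ip{l_1^\star}{A_1f}_{\rho_1}
=\beta\ip{q_1^\star}{f}_{\rho_1}+\ip{l_2^\star}{Gf}_{\rho_2},
\qquad
\ip{l_2^\star}{A_2f}_{\rho_2}=\ip{q_2^\star}{f}_{\rho_2}.
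\end{equation}
Write $z^\star=(q_1^\star,q_2^\star,l_1^\star,l_2^\star)$.

\subsection{Standing assumptions}

Define the occupancies $d_k$ by
$\E_{d_k}f=(1-\gamma_k)\ip{1}{A_k^{-1}f}_{\rho_k}$.

\begin{assumption}[Coverage, shift, and realizability]\label{ass:main}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $d_k\le\kappa_k\rho_k$ for $k=1,2$. Both $\rho_2$ and
$\rho_2^{\mathcal S}\otimes\mu$ are at most $K_{12}\rho_1$.
\item $r^\star+C\ge c_0$ for a known $c_0\in[0,1]$.
\item $z^\star$ lies in a known finite set
$\mathcal Z=\mathcal Q_1\times\mathcal Q_2\times\mathcal L_1\times\mathcal L_2$
of size $N$. All functions in these classes, as well as $u_g$ and $g+C$, are
bounded in absolute value by $B\ge1$.
\end{enumerate}
\end{assumption}

The hypotheses of the coupled bounds of \citet{hao2026} imply
Assumption~\ref{ass:main} with $c_0=0$. In particular, their cross-coverage
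conditions give $K_{12}$, because $\rho_2\le d_2/(1-\gamma_2)$.

Put $K_k=\kappa_k/(1-\gamma_k)$. Substituting $A_k^{-1}f$ for $f$ in
\eqref{eq:dual} shows that the multipliers exist, are unique almost everywhere,
and obey
\begin{equation}\label{eq:dualbound}
|l_2^\star|\le K_2\|q_2^\star\|_\infty,\qquad
|l_1^\star|\le K_1(\beta\|q_1^\star\|_\infty+2K_{12}\|l_2^\star\|_\infty).
\end{equation}
Value iteration from zero gives $q_2^\star\ge c_0$, and the same substitution
then gives $l_2^\star\ge q_2^\star$ almost everywhere. We may therefore replace
each member of $\mathcal Q_2$ and $\mathcal L_2$ by its maximum with $c_0$, and
we do so.

The symbol $\lesssim$ hides a factor polynomial in
$B,K_1,K_2,K_{12},\beta,\tau,1/\tau$, in $1/\beta$ if $\beta>0$, and in $1/c_0$
if $c_0>0$. The factor depends on nothing else. For $\delta\in(0,1)$, put
\[
\eps_k=\log(200N^2/\delta)/n_k,
\]
and assume $\eps_1,\eps_2\le1$ in all upper bounds.

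\section{A Primal--Dual Testing Estimator}
\label{sec:estimator}

\subsection{Empirical estimator}

For a candidate $z=(q_1,q_2,l_1,l_2)$ and a test function $f$, define
\begin{align*}
m_1(z;f)&=\E_1[f\{u_g+\gamma_1(\mu q_1)(s')-q_1\}],\\
m_2(z;f)&=\E_2[f\{Gq_1+g+C+\gamma_2\Omega(q_2)(s')-q_2\}],\\
m_3(z;f)&=\E_1[l_1\{f-\gamma_1(\mu f)(s')\}-\beta q_1f]+\E_2[-l_2\,Gf],\\
m_4(z;f)&=\E_2[l_2\{f-\gamma_2(\pi_{q_2}f)(s')\}-q_2f].
\end{align*}
Functions without an argument are evaluated at $(s,a)$. All four moments vanish
at $z^\star$.

Fix indices $2\le p_1\le p$. For $z,z'\in\mathcal Z$, put $\Delta_k=q_k-q_k'$,
$\Lambda_k=l_k-l_k'$, and $t=\Lambda_2/\max(l_2',\Lambda_2)$, with $0/0=0$. Let
$\mathcal T(z,z')$ consist of the ten functions
\begin{gather*}
\Delta_1,\quad\Delta_2,\quad\Lambda_1,\quad\Lambda_2,\quad
[\Delta_1/(2B)]^{p_1-1},\quad[\Lambda_1]^{p'-1},\quad[\Lambda_2]^{p'-1},\\
(l_2+l_2')\,G\Delta_1/(4B),\quad t,\quad(1-e^{-2q_2'/\tau})\,t .
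\end{gather*}
Each is bounded by $2B$, so the five integrands above are bounded by
$M=2(4+\beta)B^2$. Give a term $\E_kX$ the radius
\[
2(\eps_k\widehat\E_kX^2)^{1/2}+4M\eps_k .
\]
Call $z$ \emph{accepted} if, for every $z'\in\mathcal Z$,
$f\in\mathcal T(z,z')$ and $i\le4$, the absolute value of the sample version of
$m_i(z;f)$ is at most the sum of the radii of its terms. The estimator
$\widehat z$ is any accepted candidate, or an arbitrary one if none is accepted.

\begin{lemma}[Accepted candidates]\label{lem:accept}
With probability at least $1-\delta$, $z^\star$ is accepted, and every accepted
$z$ satisfies
\[
|m_i(z;f)|\le\sum_{\text{terms }\E_kX\text{ of }m_i(z;f)}
\bigl\{5(\eps_k\E_kX^2)^{1/2}+14M\eps_k\bigr\}
\qquad(i\le4,\ f\in\mathcal T(z,z^\star)).
\]
\end{lemma}

We call this the good event. From now on $\Delta_k$, $\Lambda_k$ and $t$ refer
to $z'=z^\star$. We abbreviate $\pi=\pi_{q_2}$, $\pi^\star=\pi_2^\star$, and
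$m_i(f)=m_i(z;f)$.

\subsection{Population KKT geometry}

We measure the error of a candidate by
$\cE=\beta\|\Delta_1\|_{\rho_1}^2+\cE_2$, where
\[
\cE_2=\|\Delta_2\|_{\rho_2}^2
+\gamma_2\tau\ip{l_2}{P_2\KL(\pi\|\pi^\star)}_{\rho_2}
+\gamma_2\tau\ip{l_2^\star}{P_2\KL(\pi^\star\|\pi)}_{\rho_2}.
\]
The divergences are taken state by state. Every term is nonnegative.

\begin{proposition}[Exact error identities]\label{prop:identity}
For every $z\in\mathcal Z$, we have $\cE\lesssim1$ and
\begin{align}
\beta\|\Delta_1\|_{\rho_1}^2+\ip{\Lambda_2}{G\Delta_1}_{\rho_2}
&=-m_1(\Lambda_1)-m_3(\Delta_1),\label{eq:id1}\\
\cE_2-\ip{\Lambda_2}{G\Delta_1}_{\rho_2}
&=-m_2(\Lambda_2)-m_4(\Delta_2).\label{eq:id2}
\end{align}
\end{proposition}

The cross term cancels when the identities are added. Thus $-\cE$ is a sum of
four moments whose test functions are themselves estimation errors. Bounding
those errors by constants gives the value rate in \eqref{eq:old}. The next two
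sections show that they shrink.

\section{Structural Coercivity of Bellman Operators}
\label{sec:Lp}

For $\gamma\in(0,1)$, $K>1$ and $p\ge2$, define
\begin{equation}\label{eq:F}
F_{\gamma,K}(p)=\frac{\gamma^{p-1}(p-1)^{p-1}}{p^p}\cdot
\frac{K-1}{1-K^{-1/(p-1)}},\qquad
p^\star(\gamma,K)=\inf\{p\ge2:F_{\gamma,K}(p)<1\}.
\end{equation}
Write $\lambda_k(p)=F_{\gamma_k,K_k}(p)^{1/p}$ and
$p_k^\star=p^\star(\gamma_k,K_k)$.

\begin{theorem}[$L^p$ coercivity from coverage]\label{thm:Lp}
If $d_k\le\kappa_k\rho_k$, then for every $p\ge2$ and bounded $f$,
\[
\ip{[f]^{p-1}}{A_kf}_{\rho_k}\ge\{1-\lambda_k(p)\}\,\|f\|_{p,\rho_k}^p .
\]
\end{theorem}

The test function $[f]^{p-1}$ is a known transformation of $f$. The occupancy
ratio enters the proof, but the estimator never has to represent it.

\begin{lemma}[The critical index]\label{lem:index}
Let $K\ge1/(1-\gamma)$ and $F=F_{\gamma,K}$.
\begin{enumerate}[label=(\alph*),nosep]
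\item If $\gamma K<4$, then $F<1$ on $[2,\infty)$. Otherwise $F$ is strictly
decreasing and $p^\star$ is the unique root of $F=1$. In particular,
$p^\star>2$ exactly when $\gamma K>4$.
\item If $p\ge2+2\log K/(1-\gamma)$, then $F(p)^{1/p}\le\sqrt\gamma$.
\item If $\gamma\ge0.91$, then $p^\star>6$.
\end{enumerate}
\end{lemma}

\section{Error Propagation between Source and Target}
\label{sec:propagation}

Put $\xi_2=(\cE_2+\eps_2)^{1/2}$ and $\bar l=l_2+l_2^\star$.

\begin{proposition}[Target block]\label{prop:target}
Under Assumption~\ref{ass:main}, on the good event, every accepted $z$ satisfies:
\begin{enumerate}[label=(\alph*),nosep]
\item $|\ip{\Lambda_2}{A_2f}_{\rho_2}|\lesssim\xi_2\|f\|_{\rho_2}+\xi_2^2$ for
$f\in\mathcal T(z,z^\star)$;
\item $\ip{\bar l}{(G\Delta_1)^2}_{\rho_2}\lesssim\xi_2^2$;
\item $\gamma_2\ip{\Lambda_2^2}{P_2\{\Omega(q_2^\star)^2\}}_{\rho_2}
\lesssim\xi_2^2$, and also $\|\Lambda_2\|_{\rho_2}\lesssim\xi_2$ if $c_0>0$;
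\item $|m_2(\Lambda_2)|+|m_4(\Delta_2)|\lesssim\sqrt{\eps_2}\,\xi_2$.
\end{enumerate}
\end{proposition}

Part (c) allows us to take $c_0=0$. The error $\Lambda_2$ may then be large,
but only where the next value is small, and there the Bellman noise is small too.

\begin{theorem}[Reduction to two source errors]\label{thm:product}
Under Assumption~\ref{ass:main}, on the good event, every accepted $z$ satisfies
\[
\cE\lesssim\sqrt{\eps_1}\,\bigl(\|\Lambda_1\|_{\rho_1}+\|\Delta_1\|_{\rho_1}\bigr)
+\eps_1+\eps_2 .
\]
\end{theorem}

The two norms on the right produce the two branches of \eqref{eq:astar}.

\section{Global Finite-Sample and Policy Guarantees}
\label{sec:global}

For $p\ge2$, define the decreasing functions
\[
\alpha_+(p)=\frac{2(p-1)}{3p-4}\in(\tfrac23,1],\qquad
\alpha_0(p)=\frac12+\frac1p\in(\tfrac12,1].
\]
One has $\alpha_0(p)<\alpha_+(p)$ exactly when $p>4$.

\begin{theorem}[Global finite-sample bound]\label{thm:upper}
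Let Assumption~\ref{ass:main} hold. Choose $2\le p_1\le p$ such that
$\lambda_1(p_1)$, $\lambda_1(p)$ and, if $c_0=0$, also $\lambda_2(p)$ are at
most $1-1/\omega$ for some $\omega\in[1,\infty)$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\beta\|\widehat q_1-q_1^\star\|_{\rho_1}^2+\|\widehat q_2-q_2^\star\|_{\rho_2}^2
\le\cE(\widehat z)
\lesssim\omega^4\Bigl(\eps_1^{\alpha_+(p)}
+\mathbf 1\{\beta=0\}\,\eps_1^{\alpha_0(p_1)}\Bigr)+\eps_2 .
\end{equation}
On the same event,
$\cE(\widehat z)\le c(1+\beta)B^2(\sqrt{\eps_1}+\sqrt{\eps_2})$ for an absolute
constant $c$.
\end{theorem}

Suitable indices always exist. By Lemma~\ref{lem:index}(b), the choice
$p_1=p=2+2\max_k\{\log K_k/(1-\gamma_k)\}$ permits
$\omega=2\max_k(1-\gamma_k)^{-1}$. Hence \eqref{eq:main} improves both value
exponents of \citet{hao2026} with no extra assumption and with polynomial
constants. For $\beta>0$ it gives $\cE\lesssim\eps_1^{2/3}+\eps_2$ for every
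discount and coverage level.

The modular formulation of \citet{hao2026} uses a different source multiplier.
It solves \eqref{eq:dual} with $\beta=1$ and without the term
$\ip{l_2^\star}{Gf}_{\rho_2}$.

\begin{corollary}[Modular multiplier]\label{cor:modular}
Let Assumption~\ref{ass:main} hold with $c_0>0$ and with the modular multiplier
in place of $l_1^\star$. Run the estimator with $\beta=1$, indices as in
Theorem~\ref{thm:upper}, and the $\E_2$ term of $m_3$ removed. With probability
at least $1-\delta$,
$\cE(\widehat z)\lesssim\omega^4\eps_1^{\alpha_+(p)}+\eps_2$.
\end{corollary}

\subsection{Policy regret}

Let $J_2(\pi)=\ip{1}{r^\star+\gamma_2P_2V_2^\pi}_{\rho_2}$. This is the
regularized return when the first state--action pair is drawn from $\rho_2$, as
in $d_2$, and $\pi$ acts afterwards.

\begin{theorem}[Regret is quadratic in the value error]\label{thm:regret}
Let Assumption~\ref{ass:main} hold, let $z\in\mathcal Z$, and let $\pi=\pi_{q_2}$.
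\begin{enumerate}[label=(\alph*),nosep]
\item If $\pi^\star\ge\epsilon_\pi>0$, then
$J_2(\pi^\star)-J_2(\pi)\lesssim\|\Delta_2\|_{\rho_2}^2/\epsilon_\pi$. Moreover,
$\E_\nu(V_2^{\pi^\star}-V_2^\pi)\lesssim
\kappa_0\|\Delta_2\|_{\rho_2}^2/\epsilon_\pi$ for every initial state law with
$\nu\otimes\pi^\star\le\kappa_0\rho_2$.
\item If $c_0>0$, then $J_2(\pi^\star)-J_2(\pi)\lesssim\cE_2$, with no lower
bound on $\pi^\star$.
\end{enumerate}
\end{theorem}

The condition in (a) is the one used for the regret bound in \eqref{eq:old}. In
either case, the regret of $\pi_{\widehat q_2}$ has the rate \eqref{eq:main}.

\section{Minimax Lower Bounds}
\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\gamma_1,\gamma_2\in(0,1)$, $\tau>0$, $\beta\ge0$ and $\kappa_1>1$, and let
$\alpha^\star$ be as in \eqref{eq:astar}. There is $B$ with the following
property. For $\alpha=1$ and for each $\alpha>\alpha^\star$ there is $c>0$ such
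that, for all integers $1\le d\le\min(n_1,n_2)$, one can choose a finite state
space, two actions, the known quantities, and four classes of size at most $2^d$
so that every estimator has
\[
\Pr\Bigl[\|\widehat q_2-q_2^\star\|_{\rho_2}^2\ge
c\bigl\{(d/n_1)^\alpha+d/n_2\bigr\}\Bigr]\ge\frac14
\]
on some instance satisfying Assumption~\ref{ass:main} with $\kappa_2=4$,
$K_{12}=1$ and $c_0=1$. The same holds for
$J_2(\pi_2^\star)-J_2(\widehat\pi)$, for every learned stationary policy
$\widehat\pi$. All the instances have $\pi_2^\star\ge(1+e^{6/\tau})^{-1}$.
\end{theorem}

In the hard instances, each state has a hidden type on which none of the four
realizable functions depends. Averaged over types, the source dynamics carry a
rarely observed perturbation up a long chain to frequently observed states. The
hidden types keep the true occupancy ratio below $\kappa_1$.

\begin{corollary}[Exact exponents]\label{cor:exact}
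Let $\kappa_1>1$, $\kappa_2\ge4$, $K_{12}\ge1$, and let $B$ be large enough.
Suppose that one of the following holds:
\[
\text{(i) }c_0>0;\qquad
\text{(ii) }p_2^\star\le p_1^\star;\qquad
\text{(iii) }\beta=0\text{ and }\gamma_1\ge0.91 .
\]
For fixed $N\ge16$ and $\delta<1/4$, the minimax squared error at confidence
$1-\delta$, over problems satisfying Assumption~\ref{ass:main} with
$|\mathcal Z|\le N$, is of order
\[
n_1^{-\alpha^\star+o(1)}+n_2^{-1}.
\]
In case (i) this is also the minimax regret. If, in case (i),
$\gamma_1\kappa_1<4(1-\gamma_1)$, both are of order exactly $n_1^{-1}+n_2^{-1}$.
\end{corollary}

Case (iii) is the coupled setting of Theorem~6.2 of \citet{hao2026}, and
includes the discount $\gamma_1=0.95$ of their experiments. For such discounts,
the multiplier with $\beta>0$ supports a strictly faster rate than the one with
$\beta=0$, although the transfer target is the same.

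\section{Related Work}

\paragraph{IRL and reward transfer.}
The model and the multipliers \eqref{eq:dual} are those of \citet{hao2026}, who
use the reward representation of \citet{vdl2025irl}.
\citet{schlaginhaufen2026} prove $n^{-1}$ rates for finite-horizon IRL with
linear rewards. Our classes are arbitrary finite sets, and a second unknown
kernel must be handled.

\paragraph{Primal--dual realizability.}
Lagrangian estimators with squared error $n^{-1/2}$ are given by
\citet{huang2022} for policy evaluation, \citet{bennett2023} for instrumental
variables, and \citet{uehara2023} for soft control. \citet{liu2026complexity}
improve the sample complexity of soft control under partial coverage from
$\epsilon^{-4}$ to $\epsilon^{-2}$, that is, to regret $n^{-1/2}$, through a
sharper performance-difference bound. Theorem~\ref{thm:regret} is a conversion
in the same spirit. Regret $n^{-1}$ is known for tabular KL-regularized problems
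\citep{haojiang2026,liu2026offline}. None of these works has a source stage.

\paragraph{Weighting and testing.}
Occupancy weights stabilize Bellman equations, as in emphatic learning
\citep{sutton2016} and occupancy-weighted fitted iteration
\citep{vdl2025fqe,vdl2025fqi}. Proposition~\ref{prop:target}(c) uses
$l_2^\star$ as such a weight, together with a total-variance argument in the
style of \citet{azar2013}. Assumption~\ref{ass:main} supplies no such weight for
the source, and Theorem~\ref{thm:Lp} takes its place. Pairing with $[f]^{p-1}$
is the classical notion of dissipativity in $L^p$ \citep{lumer1961}, and
Proposition~\ref{prop:identity} is an exact form of the monotonicity of saddle
operators \citep{rockafellar1970}. Tests built from pairs of candidates appear
in \citet{xie2021}, and normalized Bellman moment tests in \citet{zanette2022}.

\paragraph{Lower bounds.}
Hiding latent types among many copies of a state is due to \citet{foster2022}.
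\citet{jia2024} show that coverage after aggregation can be exponentially worse
than true coverage. We use both ideas. Our construction also hides the types
from the multipliers, and it reaches the index \eqref{eq:F} at each discount and
coverage level.

\section{Conclusion}

Testing the adjoint equations extracts more from primal--dual realizability
than the saddle-point comparison does. Target data contribute a parametric
term. Source data contribute a term whose exponent depends on the discount, the
coverage, and the choice of multiplier. In the cases of
Corollary~\ref{cor:exact}, that exponent is exactly \eqref{eq:astar}.

\appendix

\section{Proofs for Section~\ref{sec:estimator}}

\subsection{Proof of Lemma~\ref{lem:accept}}

\begin{proof}
We use Bernstein's inequality \citep[Theorem~2.10]{blm2013} in this form. For
$n$ i.i.d.\ copies of $X$ with $|X|\le M$, with probability at least
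$1-2e^{-n\eps}$,
\[
|\widehat\E X-\E X|\le(2\eps\E X^2)^{1/2}+M\eps .
\]
Applied to $X^2$, it gives $|\widehat\E X^2-\E X^2|\le\frac12\E X^2+2M^2\eps$.
When both bounds hold,
\[
|\widehat\E X-\E X|\le2(\eps\widehat\E X^2)^{1/2}+4M\eps
\le\tfrac52(\eps\E X^2)^{1/2}+7M\eps .
\]
There are at most $50N^2$ integrands, so this holds for all of them with
probability at least $1-\delta$. The moments of $z^\star$ vanish, so $z^\star$
is accepted. For an accepted $z$, each population moment is at most twice the
sum of its radii in absolute value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{proof}
Subtracting the equations for $z^\star$ gives
\begin{equation}\label{eq:m13}
m_1(f)=-\ip{f}{A_1\Delta_1}_{\rho_1},\qquad
m_3(f)=\ip{\Lambda_1}{A_1f}_{\rho_1}-\beta\ip{\Delta_1}{f}_{\rho_1}
-\ip{\Lambda_2}{Gf}_{\rho_2},
\end{equation}
and \eqref{eq:id1} follows. Let $\Gamma=\Omega(q_2)-\Omega(q_2^\star)$.
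Averaging $\tau\log(\pi/\pi^\star)=\Delta_2-\Gamma$ under each policy gives
\begin{equation}\label{eq:Gamma}
\Gamma=\pi\Delta_2-\tau\KL(\pi\|\pi^\star)
=\pi^\star\Delta_2+\tau\KL(\pi^\star\|\pi).
\end{equation}
Both divergences are thus at most $2B/\tau$, so $\cE\lesssim1$. With inner
products under $\rho_2$, we have
$m_2(f)=\ip{f}{G\Delta_1+\gamma_2P_2\Gamma-\Delta_2}$. By \eqref{eq:Gamma} and
\eqref{eq:dual},
\begin{align*}
\ip{l_2}{\gamma_2P_2\Gamma-\Delta_2}
&=-m_4(\Delta_2)-\ip{q_2}{\Delta_2}-\gamma_2\tau\ip{l_2}{P_2\KL(\pi\|\pi^\star)},\\
\ip{l_2^\star}{\gamma_2P_2\Gamma-\Delta_2}
&=-\ip{q_2^\star}{\Delta_2}+\gamma_2\tau\ip{l_2^\star}{P_2\KL(\pi^\star\|\pi)}.
\end{align*}
Their difference gives \eqref{eq:id2}.
\end{proof}

\section{Proofs for Section~\ref{sec:Lp}}

Let $P$ denote $P_1^\mu$ if $k=1$ and $P_2^{\pi^\star}$ if $k=2$. Let $w_k$ be
the density of $d_k/(1-\gamma_k)$ with respect to $\rho_k$. The definition of
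$d_k$ gives, for bounded $h\ge0$,
\begin{equation}\label{eq:w}
1\le w_k\le K_k,\qquad
\gamma_k\ip{w_k}{Ph}_{\rho_k}=\ip{w_k-1}{h}_{\rho_k},\qquad
\gamma_k\ip{1}{Ph}_{\rho_k}\le K_k\ip{1}{h}_{\rho_k}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:Lp}}

\begin{proof}
Drop the index $k$, and put $m=p-1$ and $\lambda=\lambda_k(p)$. For $x,y\ge0$
and $b>0$, Young's inequality gives
$x^my\le\frac bp\,y^p+\frac mp\,b^{-1/m}x^p$. Let $x$ and $y$ be the values of
$|f|$ at the current and next pair, and take $b=\{\gamma m/(p\lambda)\}^m\,w$,
with $w$ evaluated at the current pair. Using \eqref{eq:w} and
$\lambda^p=F_{\gamma,K}(p)$, we obtain
\[
\gamma\ip{|f|^m}{P|f|}_\rho
\le\lambda\,\E_\rho\Bigl[|f|^p\Bigl\{\frac{w-1}{K-1}(1-K^{-1/m})+w^{-1/m}\Bigr\}\Bigr].
\]
The expression in braces is convex in $w$ and equals $1$ at $w=1$ and at $w=K$.
So the right side is at most $\lambda\|f\|_{p,\rho}^p$. Subtract it from
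$\ip{[f]^m}{f}_\rho=\|f\|_{p,\rho}^p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:index}}

\begin{proof}
We have $F(2)=\gamma K/4$. Suppose first that $K\ge e$. With $m=p-1$ and
$y=(\log K)/m$,
\[
(\log F)'(p)=\log\gamma-\log(1+1/m)+\frac{y}{m(e^y-1)}\le\log\gamma ,
\]
because the last fraction is at most
$1/(m+\frac12\log K)\le1/(m+\frac12)\le\log(1+1/m)$. Also, $F$ increases in $K$,
since $1-K^{-1/m}$ is concave and vanishes at $K=1$. For every $K>1$ we
therefore have $F(p)\le\gamma^{p-1}\max(K,e)/4$. These facts give (a). Under the
condition in (b), $\gamma^{p/2-1}K\le1$, so $F(p)\le\gamma^{p/2}$. For (c), note
that $K\ge11$, so $F(6)\ge F_{0.91,11}(6)>1.09$.
\end{proof}

\section{Proofs for Section~\ref{sec:propagation}}

\subsection{Proof of Proposition~\ref{prop:target}}

\begin{proof}
All norms and inner products are under $\rho_2$. Put
$H=\sum_a(\sqrt\pi-\sqrt{\pi^\star})^2$, a function of the state. It is at most
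either KL divergence, so $\gamma_2\ip{\bar l}{P_2H}\le\cE_2/\tau$. Writing
$\sqrt\pi=\sqrt{\pi^\star}+(\sqrt\pi-\sqrt{\pi^\star})$ shows that
\[
\pi(f^2)\le2\pi^\star(f^2)+2\|f\|_\infty^2H,\qquad
|(\pi-\pi^\star)f|\le2\{H\,\pi^\star(f^2)\}^{1/2}+\|f\|_\infty H .
\]
For $\|f\|_\infty\le2B$, \eqref{eq:w} and Cauchy--Schwarz then give
\begin{align}
\gamma_2\ip{\bar l}{P_2\{\pi(f^2)+\pi^\star(f^2)\}}&\lesssim\|f\|^2+\cE_2,
\label{eq:T1}\\
\gamma_2\ip{l_2}{P_2|(\pi-\pi^\star)f|}&\lesssim\sqrt{\cE_2}\,\|f\|+\cE_2 .
\label{eq:T2}
\end{align}
By \eqref{eq:Gamma}, $\Gamma$ lies between $\pi^\star\Delta_2$ and
$\pi\Delta_2$. Hence \eqref{eq:T1} gives
\begin{equation}\label{eq:T3}
\gamma_2\ip{\bar l}{P_2(\Gamma^2)}\lesssim\cE_2 .
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:accept} and \eqref{eq:T1},
\begin{equation}\label{eq:m4}
|m_4(f)|\lesssim\sqrt{\eps_2}\,(\|f\|+\xi_2).
\end{equation}
Subtracting \eqref{eq:dual} from the definition of $m_4$ gives
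\[
\ip{\Lambda_2}{A_2f}=m_4(f)+\ip{\Delta_2}{f}
+\gamma_2\ip{l_2}{P_2(\pi-\pi^\star)f}.
\]
Now apply \eqref{eq:m4} and \eqref{eq:T2}.

\emph{Part (b).} Let $S^2=\ip{\bar l}{(G\Delta_1)^2}$ and $f=\bar l\,G\Delta_1$.
Then $f/(4B)$ is a test function and $\|f\|\lesssim S$. By
Lemma~\ref{lem:accept} and \eqref{eq:T3},
\[
S^2=m_2(f)+\ip{f}{\Delta_2-\gamma_2P_2\Gamma}\lesssim\xi_2S+\xi_2^2 .
\]
Thus $S\lesssim\xi_2$.

\emph{Part (c).} Define pointwise
$\Phi=\max_{|u|\le1}(\Lambda_2u-l_2^\star u^2/2)$. Since
$\Lambda_2\ge-l_2^\star$, the maximum is attained at $u=t$. The choice
$u=\Lambda_2/B$ gives $\Phi\ge\Lambda_2^2/(2B)$. For any two state--action pairs
$x,x'$,
\[
\Lambda_2(x)t(x')\le\Phi(x)+l_2^\star(x)t(x')^2/2,
\]
with equality if $x'=x$. Multiply by $\psi(x')$, where $\psi\ge0$ is bounded,
and average over $x'\sim P_2^{\pi^\star}(\cdot\mid x)$. Together with the
equality case and \eqref{eq:dual}, this yields
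\begin{equation}\label{eq:hardy}
\ip{\Lambda_2}{A_2(\psi t)}
\ge\ip{\Phi}{A_2\psi}+\tfrac12\ip{l_2^\star}{A_2(\psi t^2)}
=\ip{\Phi}{A_2\psi}+\tfrac12\ip{q_2^\star}{\psi t^2}.
\end{equation}
If $c_0>0$, take $\psi=1$. Part (a) gives
$(1-\gamma_2)\ip{\Phi}{1}+\frac{c_0}2\|t\|^2\lesssim\xi_2\|t\|+\xi_2^2$. Hence
$\|t\|\lesssim\xi_2$ and $\|\Lambda_2\|^2\lesssim\xi_2^2$.

For general $c_0$, let $\phi(x)=1-e^{-x/\tau}$ and $v=\Omega(q_2^\star)\in[0,B]$.
Take
\[
\psi=1-e^{-2q_2^\star/\tau}=2\phi(q_2^\star)-\phi(q_2^\star)^2 .
\]
The softmax formula gives $\pi^\star\phi(q_2^\star)=\phi(v)$. Put
$y=P_2\phi(v)=P_2^{\pi^\star}\phi(q_2^\star)$. Since
$q_2^\star\ge\gamma_2P_2v$, and $\phi$ is increasing and concave with
$\phi(0)=0$, we have $\phi(q_2^\star)\ge\gamma_2y$. As $2u-u^2$ increases on
$[0,1]$, it follows that $\psi\ge2\gamma_2y-\gamma_2^2y^2$. By Jensen's
inequality and $\phi(v)\ge v/(B+\tau)$,
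\[
A_2\psi\ge\gamma_2P_2^{\pi^\star}\{\phi(q_2^\star)^2\}-\gamma_2^2y^2
\ge\gamma_2(1-\gamma_2)P_2\{\phi(v)^2\}
\ge\frac{\gamma_2(1-\gamma_2)}{(B+\tau)^2}P_2(v^2).
\]
Also $q_2^\star\ge\tau\psi/2$. So \eqref{eq:hardy} and part (a) give
$\ip{\Phi}{A_2\psi}+\frac\tau4\|\psi t\|^2\lesssim\xi_2\|\psi t\|+\xi_2^2$.
Both terms on the left are nonnegative. Hence $\|\psi t\|\lesssim\xi_2$ and
$\ip{\Phi}{A_2\psi}\lesssim\xi_2^2$, which proves (c).

\emph{Part (d).} The bound on $m_4(\Delta_2)$ follows from \eqref{eq:m4}. The
integrand of $m_2(\Lambda_2)$ is
\[
\Lambda_2\bigl[\gamma_2\{v(s')-P_2v\}+G\Delta_1+\gamma_2\Gamma(s')-\Delta_2\bigr].
\]
Its second moment is $\lesssim\xi_2^2$. For the first summand, use (c). For the
others, use $\Lambda_2^2\le B\bar l$, part (b), and \eqref{eq:T3}.
Lemma~\ref{lem:accept} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{proof}
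For $f\in\mathcal T(z,z^\star)$, Lemma~\ref{lem:accept} and \eqref{eq:w} give
\begin{equation}\label{eq:srcmom}
\begin{aligned}
|m_1(f)|&\lesssim\sqrt{\eps_1}\|f\|_{\rho_1}+\eps_1,\\
|m_3(f)|&\lesssim\sqrt{\eps_1}\|f\|_{\rho_1}
+\sqrt{\eps_2}\|l_2Gf\|_{\rho_2}+\eps_1+\eps_2 .
\end{aligned}
\end{equation}
Add \eqref{eq:id1} and \eqref{eq:id2}. By \eqref{eq:srcmom} and
Proposition~\ref{prop:target}(b),(d),
\[
\cE\lesssim\sqrt{\eps_1}(\|\Lambda_1\|_{\rho_1}+\|\Delta_1\|_{\rho_1})
+\eps_1+\sqrt{\eps_2(\cE+\eps_2)} .
\]
Absorb the last occurrence of $\cE$ by Young's inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Work on the good event with an accepted $z$. The last claim of the theorem
follows by adding \eqref{eq:id1} and \eqref{eq:id2} and using $\E_kX^2\le M^2$
in Lemma~\ref{lem:accept}.

Put $\xi=(\cE+\eps_1+\eps_2)^{1/2}$, so that $\xi\lesssim1$. For $x,y\ge0$,
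\begin{equation}\label{eq:solve}
x^{p'}\lesssim\omega(y\,x^{p'-1}+\xi^2)\quad\Longrightarrow\quad
x\lesssim\omega(y+\xi).
\end{equation}
Indeed, either $x\lesssim\omega y$ or $x\lesssim(\omega\xi^2)^{1/p'}$, and
$1<p'\le2$.

\emph{Step 1: the target multiplier.} We show that
$x:=\|\Lambda_2\|_{p',\rho_2}\lesssim\omega\xi$. If $c_0>0$, this follows from
Proposition~\ref{prop:target}(c). Otherwise take $f=[\Lambda_2]^{p'-1}$. Then
$[f]^{p-1}=\Lambda_2$ and $\|f\|_{\rho_2}\le\|f\|_{p,\rho_2}=x^{p'-1}$.
Theorem~\ref{thm:Lp} and Proposition~\ref{prop:target}(a) give
\[
x^{p'}/\omega\le\ip{\Lambda_2}{A_2f}_{\rho_2}\lesssim\xi x^{p'-1}+\xi^2 .
\]
Apply \eqref{eq:solve}.

\emph{Step 2: the source multiplier.} Now let $x=\|\Lambda_1\|_{p',\rho_1}$ and
$f=[\Lambda_1]^{p'-1}$. Cross coverage and Jensen's inequality give
$\|Gf\|_{p,\rho_2}\le2K_{12}^{1/p}\|f\|_{p,\rho_1}\lesssim x^{p'-1}$. By
Theorem~\ref{thm:Lp}, \eqref{eq:m13}, \eqref{eq:srcmom}, H\"older's inequality,
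and Step~1,
\[
x^{p'}/\omega\le m_3(f)+\beta\ip{\Delta_1}{f}_{\rho_1}+\ip{\Lambda_2}{Gf}_{\rho_2}
\lesssim\omega\xi\,x^{p'-1}+\xi^2 .
\]
Thus $x\lesssim\omega^2\xi$. Since $|\Lambda_1|\le2B$, we conclude that
$\|\Lambda_1\|_{\rho_1}\lesssim(\omega^2\xi)^{p'/2}$.

\emph{Step 3: the source value.} If $\beta>0$, then
$\|\Delta_1\|_{\rho_1}\le\xi/\sqrt\beta\lesssim\xi^{p'/2}$. If $\beta=0$, put
$h=\Delta_1/(2B)$, $Y=\|h\|_{p_1,\rho_1}^{p_1}$ and $f=[h]^{p_1-1}$. Since
$|h|\le1$ and $2(p_1-1)\ge p_1$, we have $\|f\|_{\rho_1}^2\le Y$.
Theorem~\ref{thm:Lp} and \eqref{eq:srcmom} give
\[
Y/\omega\le-m_1(f)/(2B)\lesssim\sqrt{\eps_1Y}+\eps_1 .
\]
Hence $Y\lesssim\omega^2\eps_1$ and
$\|\Delta_1\|_{\rho_1}\le2BY^{1/p_1}\lesssim\omega\eps_1^{1/p_1}$.

\emph{Step 4: conclusion.} Theorem~\ref{thm:product} now gives
\[
\xi^2\lesssim\omega^{p'}\sqrt{\eps_1}\,\xi^{p'/2}
+\mathbf 1\{\beta=0\}\,\omega\eps_1^{\alpha_0(p_1)}+\eps_1+\eps_2 .
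\]
If the first term is the largest, then
$\xi^2\lesssim(\omega^{2p'}\eps_1)^{2/(4-p')}\le\omega^4\eps_1^{\alpha_+(p)}$,
because $2/(4-p')=\alpha_+(p)$. Otherwise \eqref{eq:main} follows from
$\eps_1\le\eps_1^{\alpha_+(p)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:modular}}

\begin{proof}
Put $\xi_1^2=\|\Delta_1\|_{\rho_1}^2+\eps_1$. Equations \eqref{eq:id1},
\eqref{eq:m13} and \eqref{eq:srcmom} hold with all target terms deleted. Thus
$\xi_1^2\lesssim\sqrt{\eps_1}(\|\Lambda_1\|_{\rho_1}+\xi_1)$. Steps 2 and 4
above, with $\xi_1$ for $\xi$, give
$\xi_1^2\lesssim\omega^4\eps_1^{\alpha_+(p)}$. Identity \eqref{eq:id2} and
Proposition~\ref{prop:target} do not involve $m_3$. With cross coverage they give
$\cE_2\lesssim\xi_2(\|\Delta_1\|_{\rho_1}+\sqrt{\eps_2})$. Hence
$\cE_2\lesssim\xi_1^2+\eps_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Let $W=V_2^{\pi^\star}-V_2^\pi$, $Z=\gamma_2P_2W$ and $D=\KL(\pi\|\pi^\star)$.
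Subtracting the two Bellman equations gives
\begin{equation}\label{eq:W}
W=\tau D+\pi Z,\qquad J_2(\pi^\star)-J_2(\pi)=\ip{1}{Z}_{\rho_2}.
\end{equation}
As $\tau D\le2B$, we have $0\le Z\le2B/(1-\gamma_2)$. For $u=1/(2K_2)$,
\[
\pi\le(1+u)\pi^\star+(1+1/u)(\sqrt\pi-\sqrt{\pi^\star})^2 .
\]
Since $H\le D$, it follows that $W\le C_1D+(1+u)\pi^\star Z$ with
$C_1\lesssim1$. Apply $\gamma_2P_2$ and pair with $w_2$. By \eqref{eq:w},
\[
\ip{w_2}{Z}_{\rho_2}\le C_1K_2\gamma_2\ip{1}{P_2D}_{\rho_2}
+(1+u)\ip{w_2-1}{Z}_{\rho_2}.
\]
Because $w_2-(1+u)(w_2-1)\ge1/2$, we obtain
$\ip{1}{Z}_{\rho_2}\lesssim\gamma_2\ip{1}{P_2D}_{\rho_2}$.

If $c_0>0$, then $l_2\ge c_0$, so the right side is at most $\cE_2/(c_0\tau)$.
This proves (b). For (a), Hoeffding's lemma gives
\[
D=\log\pi(e^{-\Delta_2/\tau})+\pi\Delta_2/\tau
\le\max_a\Delta_2^2/(2\tau^2)\le\pi^\star(\Delta_2^2)/(2\epsilon_\pi\tau^2).
\]
Now use \eqref{eq:w}. For the claim about $\nu$, integrate
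$W\le C_1D+2\pi^\star Z$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

We first reduce Theorem~\ref{thm:lower} to the construction of pairs of
instances. We then build the pairs.

\subsection{Reduction to base pairs}

All instances have $\mathcal A=\{-1,1\}$ and $\rho_1=\rho_2=\rho$. The logging
policies, $\mu$, and $\pi_{2,\rm ref}$ are uniform, so $K_{12}=1$. Each state
carries a visible sign $\sigma\in\{-1,1\}$. Set
\[
\pi_{1,\rm ref}(a\mid s)=\frac{e^{-2a}}{2\cosh2},\qquad
g=\log\cosh2-\sigma\in[0,3],\qquad C=4 .
\]
Then $u_g=2a+\sigma$. Given $P_1$, define $q_1^\star$ by \eqref{eq:primal} and
put $r^\star=Gq_1^\star+g$. With $v=\mu q_1^\star$, we have
$r^\star=\log(\pi_{b1}/\pi_{1,\rm ref})+\gamma_1P_1v-v$. So $-v$ solves the
source soft Bellman equation and $\pi_{b1}$ is soft-optimal, as required.

Call $\{q(s,1)-q(s,-1)\}/2$ the \emph{gap} of $q$ at $s$. In every instance
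below, the gaps of $q_1^\star$ and $q_2^\star$ lie in $[1,3]$. Hence
$r^\star+C\in[1,10]$ and $\pi_2^\star\ge(1+e^{6/\tau})^{-1}$. By
\eqref{eq:primal} and \eqref{eq:dualbound}, a single $B$, depending only on
$\gamma_1,\gamma_2,\kappa_1,\beta$, bounds all the relevant functions.

A \emph{base pair with separation $\Delta$} consists of two instances
$\mathcal I_0,\mathcal I_1$ on a finite set of states $(x,\iota)$. Here $x$ is
visible and includes $\sigma$, and $\iota\in\{0,1\}$ is a hidden type. We
require, for a constant $c_1>0$:
\begin{enumerate}[label=(B\arabic*),nosep]
\item The instances share $\rho$. Given $x$, each type has probability at least
$c_1$. In both, the target next state has marginal law $\rho^{\mathcal S}$,
$d_1\le\kappa_1\rho$, and $d_2\le4\rho$.
\item In each instance, $z^\star$ does not depend on $\iota$.
\item The two gaps of $q_2^\star$ differ by at least $\Delta$ on a set of
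visible states of mass at least $c_1$.
\end{enumerate}
Let $h_k^2$ be the squared Hellinger distance $\sum(\sqrt{Q_0}-\sqrt{Q_1})^2$
between the two laws $Q_0,Q_1$ of a visible transition $(x,a,x')$ in
environment $k$. It is at most their $\chi^2$ divergence.

\begin{lemma}[Hiding the types]\label{lem:reduce}
If $n_1h_1^2+n_2h_2^2\le d/25$, then both conclusions of
Theorem~\ref{thm:lower} hold with threshold $c\Delta^2$, where $c>0$ depends only
on $c_1,\gamma_2,\tau$.
\end{lemma}

\begin{proof}
For $\mathbf b\in\{0,1\}^d$, take $d$ disconnected blocks of equal mass, where
block $i$ is $\mathcal I_{\mathbf b_i}$. Split each state into $n_0$ equally
weighted copies, and redraw the copy index uniformly at every transition.
Encode the pair (type, copy index) as a label through a bijection
$\{0,1\}\times[n_0]\to[2n_0]$. The observed state is (block, $x$, label). These
operations preserve coverage and the values of $z^\star$. By (B2), $z^\star$
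depends on $\mathbf b$ but not on the bijection. So classes of size $2^d$ suffice.

Draw $\mathbf b$ and the bijection uniformly. For large $n_0$, all $2(n_1+n_2)$
copy indices in the data are distinct with probability at least $3/4$. This
event is independent of $\mathbf b$ and of the blocks and visible transitions.
Condition on it. The labels then form a uniformly random sequence of distinct
elements, independent of those variables, and so carry no information.

If two vectors $\mathbf b$ differ in one bit, the laws of their visible data are
within total variation $\{(n_1h_1^2+n_2h_2^2)/d\}^{1/2}\le1/5$. Any decoder
therefore errs on each bit with probability at least $2/5$. It errs on at least
$d/10$ bits with conditional probability at least $(2/5-1/10)/(9/10)=1/3$, and
so with probability at least $1/4$.

Let $\widetilde\rho$ be the sampling law with the label replaced by a uniform
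one. It does not depend on the bijection, and the sampling law dominates
$2c_1\widetilde\rho$. On each block, decode to the base function $q_2^\star$
closer to $\widehat q_2$ in $L^2(\widetilde\rho)$. By (B3), the two base
functions have squared distance at least $c_1\Delta^2/d$ there. So each wrong bit
adds at least $c_1^2\Delta^2/(2d)$ to the squared error.

Identity \eqref{eq:W} holds for every stationary policy. With Pinsker's
inequality and (B1), it shows that the regret is at least
$2\gamma_2\tau\,\E_{\rho^{\mathcal S}}
\{\widehat\pi(1\mid s)-\pi_2^\star(1\mid s)\}^2$. Finally,
$\pi_2^\star(1\mid s)=\{1+\tanh(\text{gap}/\tau)\}/2$ has derivative bounded
below for gaps in $[1,3]$. So the same decoding argument applies to
$\widehat\pi$.
\end{proof}

\subsection{The parametric terms}

Let $x=\sigma$ be uniform, and let all types be independent fair bits. In
$\mathcal I_0$, both kernels draw $\sigma'$ uniformly. In $\mathcal I_1$, change
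$P_k$ so that $\sigma'$ has mean $ta$, where $t^2=d/(25n_k)$. In all cases $\rho$
is stationary for $P_1^\mu$, $d_2\le4\rho$, $\mu q_1^\star=\sigma$, and
$\Omega(q_2^\star)=-\sigma+\text{constant}$. The gap of $q_2^\star$ changes from
$2$ to $2+\gamma_1t$ if $k=1$, and to $2-\gamma_2t$ if $k=2$. We have
$h_k^2\le t^2$, and the other distance is zero. Lemma~\ref{lem:reduce} gives the
thresholds $cd/n_1$ and $cd/n_2$.

\subsection{The source exponent}

Assume $p_1^\star>2$ and fix $p\in(2,p_1^\star)$. Write $\gamma=\gamma_1$ and
$K=K_1$. Then $K>4$ and $F_{\gamma,K}(p)>1$. We construct base pairs with
$h_2=0$, $h_1^2\le d/(25n_1)$, and
\[
\text{(I)}\quad\Delta^2\ge c(d/n_1)^{\alpha_+(p)}\ \text{ for any }\beta\ge0,
\qquad
\text{(II)}\quad\Delta^2\ge c(d/n_1)^{\alpha_0(p)}\ \text{ for }\beta=0 .
\]

\paragraph{Step 1: an extremal random walk.}
We claim there are $b>1$, $\theta\in(0,1)$ and integers $e_0>\max(e_1,0)$ such
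that $U=b^{e_0}$ and $D=b^{e_1}$ satisfy
\begin{equation}\label{eq:walk}
\gamma\{(1-\theta)U+\theta D\}=1,\qquad
\gamma\{(1-\theta)U^p+K\theta D^p\}<(K-1)\theta .
\end{equation}
First allow real values. Put $u=K^{-1/(p-1)}$, $U=p/\{\gamma(p-1)\}$, $D=uU$ and
$\theta=1/\{p(1-u)\}$. Then $\theta<1$, because $K>e>\{p/(p-1)\}^{p-1}$. The
equality holds by substitution. Since $Ku^p=u$, the left side of the inequality
is $U^{p-1}$, and the inequality is equivalent to $F_{\gamma,K}(p)>1$. Now
approximate $U$ and $D$ by integer powers of some $b$ near $1$, and solve the
equality for $\theta$. The strict inequalities persist.

We will choose small constants $\zeta,\varrho,c_*$, in that order. Constants in
$O(\cdot)$ and $\asymp$ depend only on the fixed parameters and on the choices
made so far. They do not depend on $\zeta,\varrho,c_*$ or the length $J$ below.

\paragraph{Step 2: the visible model.}
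Let $J\ge e_0$ and $R=b^J$. A visible state is $x=(y,\sigma)$. Its position $y$
is one of two roots $o_+,o_-$, a level $j\in\{0,\dots,J-1\}$, the top $\top$, or
the sink $\bot$. Under $\rho$, the sign is fair and independent of $y$, and
\[
\rho(o_\pm)=\varrho\zeta,\qquad\rho(j)=\varrho b^{-pj},\qquad
\rho(\top)=2\sum_{j=J-e_0}^{J-1}\rho(j).
\]
The remaining mass, $1-O(\varrho)$, is on $\bot$. The source transitions have
parameters $\eta\ge0$ and $t_\pm=\pm t+\varsigma$, with $0<t\le1/4$ and
$|\varsigma|\le t/2$.
\begin{itemize}[nosep]
\item From $o_\pm$, go to level $0$ with probability $\frac12+at_\pm$, and
otherwise to $\bot$.
\item From level $j$, add $e_0$ with probability $1-\theta$ and $e_1$ with
probability $\theta$. A result below $0$ means $\bot$, and a result of at least
$J$ means $\top$.
\item From $\top$ or $\bot$, go to $\bot$.
\end{itemize}
The next sign $\sigma'$ is fair and independent, except that it has mean $\eta R$
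on leaving $\top$. The target kernel is $P_2(\cdot\mid s,a)=\rho^{\mathcal S}$.

The two instances share $t$. Instance $\mathcal I_0$ has $\eta=\varsigma=0$.
Instance $\mathcal I_1$ has
\[
\text{(I)}\quad t=\tfrac14,\ \ \eta=c_*R^{1-p},\ \ \varsigma=0;\qquad
\text{(II)}\quad t=\tfrac14R^{(2-p)/4},\ \ \eta=c_*/R,
\]
with $\varsigma$ in case (II) chosen in Step~4. In both cases $\eta R\le c_*$.

\paragraph{Step 3: the value functions.}
Let $(Y_i)$ be the walk on $\mathbb Z$ with steps $e_0,e_1$, and let $T$ be its
exit time from the levels. Then $q_1^\star=\sigma+V(y)+\mathsf c(y)a$, where
\[
V(\bot)=0,\quad V(\top)=\gamma\eta R,\quad
V(j)=\gamma\eta R\,\E_j[\gamma^T;Y_T\ge J],\quad V(o_\pm)=\gamma V(0)/2 .
\]
The gap is $\mathsf c(o_\pm)=2+\gamma t_\pm V(0)$ at the roots and $2$ elsewhere.

By \eqref{eq:walk}, $\gamma^ib^{Y_i}$ is a martingale. Stopped at $T$, it is
bounded, and it tends to zero on $\{T=\infty\}$. Thus
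$b^j=\E_j[\gamma^Tb^{Y_T};T<\infty]$. Exits below $0$ contribute at most
$\gamma\le\gamma b^j$, and the other exits have $R\le b^{Y_T}\le RU$. Hence
\begin{equation}\label{eq:V}
\gamma(1-\gamma)U^{-1}\eta b^j\le V(j)\le\eta b^j\le c_* .
\end{equation}
In the target, $q_2^\star-r^\star$ is constant, so $q_2^\star$ also has gap
$\mathsf c(y)$.

\paragraph{Step 4: the multipliers.}
Equation \eqref{eq:dual} gives $l_2^\star=q_2^\star+2\gamma_2\bar q\,\pi_2^\star$,
where $\bar q=\E_\rho q_2^\star/(1-\gamma_2)$ is positive and $O(1)$. The operator
$G$ is self-adjoint in $L^2(\rho)$. So the source adjoint equation reads
\begin{equation}\label{eq:flow}
l_1^\star(x_0,a_0)=\beta q_1^\star(x_0,a_0)+Gl_2^\star(x_0,a_0)
+\gamma\,\E_1[l_1^\star(x,a);\,x'=x_0]/\rho^{\mathcal S}(x_0).
\end{equation}
At the roots and levels, its solution has the form
$l_1^\star=\ell(y)a+\beta\sigma+L(y)$, where
\[
\ell(y)=(1+\beta)\mathsf c(y)+\gamma_2\bar q\tanh(\mathsf c(y)/\tau)\ge1,
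\qquad L(o_\pm)=\beta V(o_\pm).
\]
On the levels, $\mathsf m(j)=\rho(j)L(j)$ solves
\begin{equation}\label{eq:m}
\mathsf m(j)=\beta\rho(j)V(j)+\gamma\varrho\zeta\,\mathsf I\,\mathbf 1\{j=0\}
+\gamma\sum_{i=0}^{J-1}\mathsf m(i)\Pr(i\to j).
\end{equation}
The inflow from the roots is
\[
\mathsf I=t\{\ell(o_+)-\ell(o_-)\}+\varsigma\{\ell(o_+)+\ell(o_-)\}
+\beta\gamma V(0)/2 .
\]
By \eqref{eq:V}, $\ell(o_+)-\ell(o_-)=O(\eta t)$, uniformly in $\varsigma$. We
claim that, in both instances,
\begin{equation}\label{eq:Lsmall}
|\mathsf I|+|L(o_\pm)|+\max_j|L(j)|=O(c_*).
\end{equation}
In $\mathcal I_0$, all these quantities vanish.

In case (I), $\mathsf I=O(\eta)$. If $T_j$ is the hitting time of $j$, the
martingale gives $\E_i\gamma^{T_j}\le b^{i-j}$. So the expected discounted number
of visits to $j$ from $i$ is at most $b^{i-j}/(1-\gamma)$. Iterating
\eqref{eq:m} and using $p>2$,
\[
|\mathsf m(j)|\le\frac{\varrho b^{-j}}{1-\gamma}
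\Bigl(|\mathsf I|+\beta\eta\sum_{i\ge0}b^{(2-p)i}\Bigr)=O(\varrho\eta b^{-j}).
\]
Thus $L(j)=O(\eta R^{p-1})=O(c_*)$.

In case (II), $\beta=0$. The inflow $\mathsf I$ is continuous in $\varsigma$ and
changes sign on an interval $|\varsigma|\le O(\eta t^2)$. For small $c_*$, this
interval lies in $[-t/2,t/2]$. Choose $\varsigma$ in it with $\mathsf I=0$. Then
$L$ vanishes on the roots and levels. This proves \eqref{eq:Lsmall}.

\paragraph{Step 5: adding hidden types.}
Draw a visible source transition $(x,a,x')$, and record the step if $x$ is at a
level. Put $\chi=\zeta$ for step $e_0$ and $\chi=1-\zeta$ for step $e_1$. Its
mean is $\bar\theta=\theta+O(\zeta)$. Given these variables, draw the types
$\iota,\iota'$ independently, with
\begin{align*}
\Pr(\iota=1\mid\cdot)&=\chi+\nu_j\sigma'&&\text{if $x$ is at level $j$},\\
\Pr(\iota'=1\mid\cdot)&=1-\zeta+\nu_j'a&&\text{if $x'$ is at level $j$},
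\end{align*}
and with probability $1/2$ at all other positions. The tilts are
\[
\nu_j=-\operatorname{Cov}(\chi,V(y')\mid y=j),\qquad
\nu_j'=-(1-\zeta-\bar\theta)\,
\frac{\E_1[l_1^\star(x,a)\mid y'=j]}{\E_1[a\,l_1^\star(x,a)\mid y'=j]},
\]
with $\nu_j'=0$ if $j$ cannot be entered.

By \eqref{eq:V}, $|\nu_j|\le c_*$. The numerator in $\nu_j'$ is a convex
combination of the values $L(i)$ and $\mathsf I$, so it is $O(c_*)$. The
denominator is a convex combination of the values $\ell(i)$ and
$\ell(o_\pm)+2t_\pm L(o_\pm)$, so it is at least $1/2$ for small $c_*$. We may
therefore take $c_*$ so small that $|\nu_j|,|\nu_j'|\le\zeta$. The probabilities
are then valid.

Given $(x,a)$, the type $\iota$ has mean $\bar\theta$ at the levels and $1/2$
elsewhere. This defines one law $\rho$ for both instances, with uniform actions.
Let $P_1$ be the conditional law of $(x',\iota')$ given $(x,\iota,a)$. Let $P_2$
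again draw from $\rho^{\mathcal S}$, so that $d_2\le2\rho$.

We now verify (B2). The choice of $\nu_j$ makes the bit $\iota$ uncorrelated with
$(\mu q_1^\star)(x')=\sigma'+V(y')$ given $(x,a)$. Hence the visible $q_1^\star$
solves the Bellman equation for each type. The formulas for $q_2^\star$ and
$l_2^\star$ are then unchanged. The choice of $\nu_j'$ gives
\[
\E_1[l_1^\star(x,a);\,x'=x_0,\ \iota'=1]
=\rho(\iota=1\mid x_0)\,\E_1[l_1^\star(x,a);\,x'=x_0]
\]
at the levels, and this identity is immediate elsewhere. By subtraction, it also
holds for type $0$. So the visible $l_1^\star$ solves \eqref{eq:flow} for each
type. Uniqueness of the solutions proves (B2).

\paragraph{Step 6: source coverage.}
Let $\bar w=1+\sqrt\zeta$ on level states of type $0$, and $\bar w=K$ on all other
states. It suffices to show, for every state $s_0$, that
\begin{equation}\label{eq:super}
\gamma\,\E_1[\bar w(s);\,s'=s_0]\le\{\bar w(s_0)-1\}\,\rho^{\mathcal S}(s_0).
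\end{equation}
Indeed, since $\mu=\pi_{b1}$, iterating \eqref{eq:super} gives
$w_1\le\bar w\le K$, which is $d_1\le\kappa_1\rho$.

The roots have no inflow. The probability of entering $\top$ is at most
$\rho(\top)/2$, and $K/2\le K-1$. At the sink, \eqref{eq:super} follows from
$\gamma K\{1+\rho(\top)\}\le(K-1)\rho(\bot)$. This holds for small $\varrho$,
because $\kappa_1>1$ means $\gamma K<K-1$.

Let $x_0$ be a visible state at level $j$. When levels $j-e_0$ and $j-e_1$ exist,
their masses are $U^p\rho(j)$ and $D^p\rho(j)$. A transition with step $e_0$ starts
from type $1$ with conditional probability at most $2\zeta$. The roots send mass
$\zeta\rho(0)$ to level $0$. Therefore
\[
\gamma\,\E_1[\bar w(s);\,x'=x_0]
\le\bigl[\gamma\{(1-\theta)U^p+K\theta D^p\}+O(\sqrt\zeta)\bigr]\rho^{\mathcal S}(x_0)
\le(K-1)\bar\theta\,\rho^{\mathcal S}(x_0)
\]
for small $\zeta$, by \eqref{eq:walk}. This proves \eqref{eq:super} at $(x_0,1)$.
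At most a fraction $2\zeta$ of this inflow enters type $0$. For small $\zeta$, we
have $2\zeta K\le\sqrt\zeta(1-\bar\theta)$, which proves \eqref{eq:super} at
$(x_0,0)$. Thus (B1) holds.

\paragraph{Step 7: information and separation.}
The visible target laws coincide, so $h_2=0$. The visible source laws differ
only on leaving $\top$ or a root. Hence
$h_1^2=O(R^{-p}(\eta R)^2+\varsigma^2)$. At $o_+$, whose mass does not depend on
$J$, the gaps differ by $\Delta=\gamma t_+V(0)\asymp t\eta$. So (B3) holds, and
\begin{align*}
\text{(I)}&\qquad h_1^2=O(c_*^2R^{-(3p-4)}),&\Delta^2&\asymp c_*^2R^{-2(p-1)};\\
\text{(II)}&\qquad h_1^2=O(c_*^2R^{-p}),&\Delta^2&\asymp c_*^2R^{-1-p/2}.
\end{align*}
Take the least $J\ge e_0$ with $R^{3p-4}\ge n_1/d$ in case (I), and with
$R^p\ge n_1/d$ in case (II). That power of $R$ is then $O(n_1/d)$. For small
$c_*$, we get $h_1^2\le d/(25n_1)$ and the two separations claimed.

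\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each term separately, since the larger is at least half
their sum. The parametric pairs give $d/n_2$, and also $(d/n_1)^\alpha$ for
$\alpha\ge1$. Suppose $\alpha^\star<\alpha<1$, so that $p_1^\star>2$. Choose
$p\in(2,p_1^\star)$ so close to $p_1^\star$ that $\alpha_+(p)\le\alpha$ in the
first branch of \eqref{eq:astar}, or $\alpha_0(p)\le\alpha$ in the second. Apply
Lemma~\ref{lem:reduce} to pair (I) or (II), respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The lower bound is Theorem~\ref{thm:lower} with $d=1$. In cases (i) and (ii),
apply Theorem~\ref{thm:upper} with $p=p_1>p_1^\star$ arbitrarily close to
$p_1^\star$, as Lemma~\ref{lem:index}(a) permits. In case (iii), choose $p_1$ in
the same way and take any $p>\max(p_1,p_2^\star)$. Lemma~\ref{lem:index}(c) gives
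$\alpha_0(p_1)<2/3<\alpha_+(p)$, so the source exponent is $\alpha_0(p_1)$. If
$c_0>0$ and $\gamma_1K_1<4$, take $p=p_1=2$. The regret claims follow from
Theorem~\ref{thm:regret}(b).
\end{proof}

\section{Limitations and Future Work}

The upper bounds concern a new estimator that enumerates pairs of candidates.
We make no claim about efficient computation, or about faster rates for the
saddle-point estimator of \citet{hao2026}. The constant in \eqref{eq:main}
depends on $1/\tau$, unlike that of their value bound, and both of our sample
terms involve the sizes of all four classes. As in their main theorem, the
expert policy is known.

We determine exponents, but not subpolynomial factors or optimal constants. When
$c_0=0$ and neither (ii) nor (iii) of Corollary~\ref{cor:exact} holds, our upper
bound still improves \eqref{eq:old}, but its source exponent can be smaller than
$\alpha^\star$. The exact exponent in that case remains open. Increasing $C$ by
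one ensures $c_0=1$ without changing the optimal policy, although it changes the
functions that the classes must contain.

\end{document}
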